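\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Rate-Distortion Bounds for Remote Vector
Gaussian Source Coding with Covariance Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the coding of a remote vector Gaussian source
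with Gaussian side information at the decoder. The error covariance must
be dominated by a target matrix, which is assumed to be strictly larger
than the error covariance at unlimited rate. Zahedi \emph{et al.} bounded
the rate-distortion function (RDF) of this problem from both sides in
2014, and later found it exactly by maximizing a determinant under two
matrix constraints. We give a short, self-contained proof of the two
bounds and of the exact formula. After one change of coordinates, the
converse needs only that certain scalar errors have variance at most one,
and scalar test channels attain it. No matrix optimization, determinant
inequality or eigenvalue comparison is used, and rank-deficient
observations need no separate treatment.
\end{abstract}

\section{Introduction}

\subsection{Notation and Problem Statement}
Let $\bx\in\mathbb{R}^{n_x}$, $\by\in\mathbb{R}^{n_y}$ and
$\bz\in\mathbb{R}^{n_z}$ be jointly Gaussian vectors, with zero mean
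without loss of generality. They are the source, the observation of the
encoder, and the side information of the decoder. The encoder describes
$\by$ by a random variable $\bu$, not necessarily Gaussian, which obeys
the Markov chain $\bu\leftrightarrow\by\leftrightarrow(\bx,\bz)$. The
decoder forms $\hat{\bx}=E[\bx|\bu,\bz]$. The rate-distortion function
(RDF) is the following minimum over all such $\bu$:
\begin{align}
&R(\bD)=\min_{\bu} I(\by;\bu|\bz) \label{rdf}\\
&\text{subject to } E\big[(\bx-\hat{\bx})(\bx-\hat{\bx})^T\big]\preceq\bD.
\label{constraint}
\end{align}

Here $\preceq$ and $\prec$ are the semidefinite and definite orders on
symmetric matrices. We write $|\cdot|$ for the determinant, and
$\bS_{\bx|\bz}$ for the conditional covariance of $\bx$ given $\bz$. The
decreasing rearrangement of a list $a_1,\dots,a_n$ is
$a_{(1)}\ge\dots\ge a_{(n)}$. As in \cite{ISIT}, we put
\begin{equation}
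(a)^+=\max(a,1).
\end{equation}

The results are expressed through the two matrices
\begin{equation}
\bS_1=\bS_{\bx|\bz}-\bS_{\bx|\by\bz},\qquad
\bS_2=\bD-\bS_{\bx|\by\bz}.
\end{equation}
We keep the standing assumption $\bD\succ\bS_{\bx|\by\bz}$ of \cite{ISIT},
so that $\bS_2\succ\mathbf{0}$. Gaussian regression gives
$\bx=\bC\by+\mathbf{G}\bz+\bn$, where $\bC$ and $\mathbf{G}$ are constant
matrices, and $\bn$ is independent of $(\by,\bz)$ with zero mean and
covariance $\bS_{\bx|\by\bz}$. Hence
\begin{equation}
\bx=E[\bx|\bz]+\bC\big(\by-E[\by|\bz]\big)+\bn. \label{split}
\end{equation}
The middle term is Gaussian and independent of $\bz$. Taking covariances
of $\bx-E[\bx|\bz]$ shows that this term has covariance $\bS_1$. Thus
$\bS_1\succeq\mathbf{0}$, and its rank is at most $n_y$.

\subsection{Applications}
The problem models one link of a wireless acoustic sensor network, in
which the receiving node has its own recording of the sound
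\cite{DCC,ISIT}. It also models a relay which compresses its signal for a
multi-antenna receiver \cite{Tian}. In both settings the encoder may have
fewer sensors than the source has components. Then $\bS_1$ is singular,
so we allow this case throughout.

\subsection{Related Work}
The scalar problem was solved by Draper and Wornell \cite{Wornell}. For
vectors under a mean-squared error or a mutual information constraint,
Tian and Chen \cite{Tian} showed that a linear transform followed by
scalar test channels is optimal. Constraint (\ref{constraint}) was treated
in \cite{DCC} for equal dimensions, invertible $\bC$, and
$\bS_{\bx|\by\bz}\prec\bD\preceq\bS_{\bx|\bz}$.

For $\bS_1,\bS_2\succ\mathbf{0}$, Zahedi, \O stergaard, Jensen, Naylor and
Bech \cite{ISIT} take a nonsingular $\bV$ with
\begin{equation}
\bV\bS_1\bV^T=\diag\{\lambda_i\},\quad
\bV\bS_2\bV^T=\diag\{\lambda'_i\}, \label{V}
\end{equation}
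scaled so that the $\lambda_i$ are the eigenvalues of $\bS_1$. Their main
result \cite[Theorem 3]{ISIT} is
\begin{equation}
\frac12\sum_{i=1}^{n_x}\log\bigg(\frac{\lambda_{(i)}}{\lambda'_{(i)}}\bigg)^{+}
\le R(\bD)\le
\frac12\sum_{i=1}^{n_x}\log\bigg(\frac{\lambda_i}{\lambda'_i}\bigg)^{+}.
\label{bounds}
\end{equation}
The lower bound comes from an entropy bound on the determinant of the
coding error covariance, followed by two applications of the monotonicity
theorem for eigenvalues. The upper bound comes from a vector test channel
with correlated noise, whose rate and distortion are found by matrix
calculations. That noise has infinite variance when some
$\lambda_i\le\lambda'_i$; see also \cite[Remark III.2]{Gkagkos}.

The closest work to ours is the later paper \cite{TSP} of the same
authors, where it is shown for $\bS_1,\bS_2\succ\mathbf{0}$ that
\begin{equation}
R(\bD)=\frac12\log\frac{|\bS_1|}{|\min(\bS_1,\bS_2)|}, \label{tsp}
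\end{equation}
with
$\min(\bS_1,\bS_2)=\bV^{-1}\diag\{\min(\lambda_i,\lambda'_i)\}\bV^{-T}$.
In other words, the upper bound in (\ref{bounds}) is exact. That proof
keeps the vector test channel. Its converse rests on the solution of
\begin{equation}
\max_{\bS\succ\mathbf{0}}|\bS|\quad\text{subject to}\quad
\bS\preceq\bS_1,\ \ \bS\preceq\bS_2, \label{maxdet}
\end{equation}
which is drawn from an outside reference \cite[Lemma 2]{TSP}. Singular
$\bS_1$ is referred to a separate reduction.

Our contribution is a shorter proof of these known results. The converses
above work with the whole error vector, and so they must combine the two
constraints in (\ref{maxdet}). We discard, before taking entropies, the
coordinates in which the side information already meets the target. The
constraint $\bS\preceq\bS_1$ is then never needed, and problem
(\ref{maxdet}), the matrix minimum and the eigenvalue comparison all drop
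out. In the same coordinates, checking the test channel takes two scalar
identities, and every noise variance is finite.

The ingredients have the following origins. Projecting onto the
directions in which the distortion constraint is tight is an idea of
Rahman and Wagner \cite{RW}, who used it for a one-helper problem. They
obtain the directions from an analysis of the Karush--Kuhn--Tucker
multipliers of (\ref{maxdet}). We read them off the simultaneous
diagonalization that \cite{ISIT} applied to the present problem. The
orthogonal splitting of a remote estimation error goes back to Wolf and
Ziv \cite{WolfZiv}, and the Gaussian test channel with decoder side
information to Wyner \cite{Wyner}. The entropy estimate is the textbook
one for parallel Gaussian sources \cite[Ch.~10]{CT}. The proof below
assumes only the spectral theorem, Gaussian regression, and the basic
properties of entropy and mutual information.

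Section II fixes the coordinates, and Section III states and proves the
theorem. Section IV lists some consequences, and Section V concludes.

\section{Simultaneous Diagonalization}
We normalize the target $\bS_2$ rather than $\bS_1$, so that $\bS_1$ is
never inverted. Choose an orthogonal $\mathbf{Q}$ such that
$\mathbf{Q}\bS_2^{-1/2}\bS_1\bS_2^{-1/2}\mathbf{Q}^T$ is diagonal, and put
$\bT=\mathbf{Q}\bS_2^{-1/2}$. Then $\bT$ is nonsingular and
\begin{equation}
\bT\bS_1\bT^T=\diag\{\rho_i\},\qquad \bT\bS_2\bT^T=\bI, \label{T}
\end{equation}
where $\rho_1,\dots,\rho_{n_x}\ge0$ are the roots of
$|\bS_1-\rho\bS_2|=0$, counted with multiplicity. For any nonsingular
$\bV$ satisfying (\ref{V}) we have
\begin{equation}
|\bV|^2\,|\bS_1-\rho\bS_2|=\prod_{i=1}^{n_x}(\lambda_i-\rho\lambda'_i),
\label{roots}
\end{equation}
so the ratios $\lambda_i/\lambda'_i$ are the $\rho_i$ in some order.

\section{Main Results}
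The following theorem contains both bounds in (\ref{bounds}), with
equality in the upper one.

\begin{theorem}\label{main}
Let $\bx,\by,\bz$ be jointly Gaussian vectors of any dimensions, and let
$\bD\succ\bS_{\bx|\by\bz}$. Then the minimum in
(\ref{rdf})--(\ref{constraint}) is attained, and for every nonsingular
$\bV$ satisfying (\ref{V}),
\begin{align}
R(\bD)&=\frac12\sum_{i=1}^{n_x}\log(\rho_i)^+
=\frac12\sum_{i=1}^{n_x}\log\bigg(\frac{\lambda_i}{\lambda'_i}\bigg)^{+}
\label{exact}\\
&\ge\frac12\sum_{i=1}^{n_x}
\log\bigg(\frac{\lambda_{(i)}}{\lambda'_{(i)}}\bigg)^{+}. \label{sorted}
\end{align}
\end{theorem}

The second equality in (\ref{exact}) follows from (\ref{roots}). For the
rest, we first rewrite the distortion constraint in the coordinates given
by $\bT$. Define
\begin{equation}
\bt=\bT\bC\big(\by-E[\by|\bz]\big),\qquad \be=\bt-E[\bt|\bu,\bz].
\end{equation}
The vector $\bt$ is a function of $(\by,\bz)$, and its covariance is
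$\bT\bS_1\bT^T$. Its components $t_i\sim\mathcal{N}(0,\rho_i)$ are
therefore independent of one another and of $\bz$.

The Markov chain gives $E[\bx|\bu,\by,\bz]=E[\bx|\by,\bz]$, that is,
$E[\bn|\bu,\by,\bz]=\mathbf{0}$. Hence (\ref{split}) yields
$\bx-\hat{\bx}=\bT^{-1}\be+\bn$. The two terms are uncorrelated, since
$\be$ is a function of $(\bu,\by,\bz)$. The left side of
(\ref{constraint}) thus equals
$\bT^{-1}E[\be\be^T]\bT^{-T}+\bS_{\bx|\by\bz}$, and by (\ref{T}) the
constraint is equivalent to
\begin{equation}
E[\be\be^T]\preceq\bI. \label{unit}
\end{equation}

Let $\cA=\{i:\rho_i>1\}$, and let a subscript $\cA$ select the components
with indices in $\cA$. If $\cA$ is empty, a constant $\bu$ satisfies
(\ref{unit}) at rate zero, and (\ref{exact}) holds. In proving
(\ref{exact}) we may therefore assume that $\cA$ is nonempty.

\subsection{Upper Bound}
Let $\bu$ have the components
\begin{equation}
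u_i=(\bT\bC\by)_i+\nu_i,\quad
\nu_i\sim\mathcal{N}\Big(0,\frac{\rho_i}{\rho_i-1}\Big),\quad i\in\cA,
\label{scheme}
\end{equation}
where the $\nu_i$ are independent of one another and of $(\bx,\by,\bz)$,
so that the Markov chain holds. We claim that $\bu$ satisfies
(\ref{unit}) at rate $\frac12\sum_{i\in\cA}\log\rho_i$.

\begin{IEEEproof}
Each $u_i$ differs from $t_i+\nu_i$ by a function of $\bz$, and $\bz$, the
$t_i$ and the $\nu_i$ are mutually independent. For $i\notin\cA$ it
follows that $e_i=t_i$, which has variance $\rho_i\le1$. For $i\in\cA$ it
follows that $e_i=t_i-E[t_i|t_i+\nu_i]$, which has variance
\begin{equation}
\Big(\frac1{\rho_i}+\frac{\rho_i-1}{\rho_i}\Big)^{-1}=1.
\end{equation}
The $e_i$ are independent with zero mean, so (\ref{unit}) holds. The rate
$I(\by;\bu|\bz)=h(\bu|\bz)-h(\bu|\by,\bz)$ equals
\begin{equation}
\sum_{i\in\cA}\big[h(t_i+\nu_i)-h(\nu_i)\big]
=\frac12\sum_{i\in\cA}\log\big(1+(\rho_i-1)\big),
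\end{equation}
as claimed.
\end{IEEEproof}

\subsection{Lower Bound}
It remains to show that no feasible $\bu$ has a smaller rate, and to check
(\ref{sorted}).

\begin{IEEEproof}
Let $\bu$ satisfy the Markov chain and (\ref{unit}). We may assume that
its rate is finite.\footnote{Then
$I(\bt_\cA;\bu,\bz)=I(\bt_\cA;\bu|\bz)$ is finite by (\ref{c1}). So
$\bt_\cA$ has a conditional density given $(\bu,\bz)$, and all entropies
in the chain are finite, whatever the alphabet of $\bu$.} Then
\begin{align}
I(\by;\bu|\bz)&\ge I(\bt_\cA;\bu|\bz) \label{c1}\\
&=h(\bt_\cA)-h(\be_\cA|\bu,\bz) \label{c2}\\
&\ge\sum_{i\in\cA}\big[h(t_i)-h(e_i)\big] \label{c3}\\
&\ge\frac12\sum_{i\in\cA}\log\rho_i, \label{c4}
\end{align}
where (\ref{c1}) holds because $\bt$ is a function of $(\by,\bz)$, and
(\ref{c2}) because $\bt$ is independent of $\bz$ and $\bt-\be$ is a
function of $(\bu,\bz)$. In (\ref{c3}) we drop the conditioning and use
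the subadditivity of entropy and the independence of the $t_i$. For
(\ref{c4}), note that $E[e_i^2]\le1$ by (\ref{unit}), so $h(e_i)$ is at
most the entropy of $\mathcal{N}(0,1)$. This proves (\ref{exact}).

For (\ref{sorted}), put $m_i=\max(\lambda_i,\lambda'_i)$. Increasing the
entries of a list cannot decrease its $i$th largest entry, so
$m_{(i)}\ge\max(\lambda_{(i)},\lambda'_{(i)})$. Since all $\lambda'_i$ are
positive,
\begin{equation}
\prod_i\bigg(\frac{\lambda_i}{\lambda'_i}\bigg)^{+}
=\prod_i\frac{m_i}{\lambda'_i}
=\prod_i\frac{m_{(i)}}{\lambda'_{(i)}}
\ge\prod_i\bigg(\frac{\lambda_{(i)}}{\lambda'_{(i)}}\bigg)^{+}.
\end{equation}
Taking logarithms completes the proof of Theorem \ref{main}.
\end{IEEEproof}

\section{Special Cases}
We now recover the earlier determinant formulas, beginning with
\cite[Corollary 1]{ISIT}, which includes the result of \cite{DCC}.

\begin{corollary}
If $\bS_{\bx|\by\bz}\prec\bD\preceq\bS_{\bx|\bz}$, then
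\begin{equation}
R(\bD)=\frac12\log
\frac{|\bS_{\bx|\bz}-\bS_{\bx|\by\bz}|}{|\bD-\bS_{\bx|\by\bz}|}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Here $\bS_2\preceq\bS_1$, so (\ref{T}) gives $\rho_i\ge1$ for all $i$. It
also gives $\prod_i\rho_i=|\bS_1|/|\bS_2|$.
\end{IEEEproof}

\begin{corollary}[{\cite[Theorem 1]{TSP}}]
If $\bS_1,\bS_2\succ\mathbf{0}$, then (\ref{tsp}) holds.
\end{corollary}

\begin{IEEEproof}
By (\ref{V}), the ratio of determinants in (\ref{tsp}) is
$\prod_i\lambda_i/\min(\lambda_i,\lambda'_i)
=\prod_i(\lambda_i/\lambda'_i)^+$.
\end{IEEEproof}

The next case, an encoder with a single sensor, has singular $\bS_1$
whenever $n_x>1$.

\begin{corollary}
If $n_y=1$ and $\bD\succ\bS_{\bx|\by\bz}$, then
\begin{equation}
R(\bD)=\frac12\log\big(\tr(\bS_2^{-1}\bS_1)\big)^+.
\end{equation}
\end{corollary}

\begin{IEEEproof}
The rank of $\bS_1$ is at most one, so at most one $\rho_i$ is nonzero,
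and $\sum_i\rho_i=\tr(\bS_2^{-1}\bS_1)$.
\end{IEEEproof}

Finally, any gap in (\ref{bounds}) is caused by the sorting alone. There
is none when the lists $\lambda_i$ and $\lambda'_i$ are ordered alike, as
they are for the diagonalizer chosen in \cite{TSP}. For
$\bS_1=\diag\{2,1\}$, $\bS_2=\diag\{1,2\}$ and $\bV=\bI$, on the other
hand, the lower bound is zero while $R(\bD)=\frac12\log2$.

\section{Conclusions}
For jointly Gaussian vectors and $\bD\succ\bS_{\bx|\by\bz}$, we derived
the bounds of \cite{ISIT} and the exact RDF of \cite{TSP} from a single
change of coordinates. It turns the part of the source which the encoder
can supply into independent components of variances $\rho_i$, and turns
the target into the identity matrix. A component with $\rho_i>1$ then
costs $\frac12\log\rho_i$, and the other components are left out of both
the test channel and the converse.

\end{document}
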